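# THE EXACT PHASE TRANSITION OF ℓ_p MINIMIZATION FROM RANDOMLY CORRUPTED GAUSSIAN MEASUREMENTS AT HIGH UNDERSAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when the global minimizer of the nonconvex $\ell_p$ program, $0<p<1$, recovers a sparse signal in $\mathbb R^n$ from $m$ corrupted Gaussian measurements. The corruptions are i.i.d. with an arbitrary law and are independent of the matrix. The signal is fixed in advance, and both $n/m$ and $m/\log(n/m)$ tend to infinity. For every value of the normalized trade-off parameter except at most one, the largest recoverable sparsity is $(\rho+o(1))\,m/(2\log(n/m))$, where $\rho$ is given by a one-dimensional stochastic control problem. Without corruptions, the best $\rho$ has a closed form. For Gaussian corruptions that spare only a fraction $\alpha\to0$ of the measurements, we find its exact asymptotics. For $p=1/2$ it is about $7.205\,\alpha^{4/3}/\log(1/\alpha)$, and every other fixed $p\in(0,1)$ is worse by a power of $\alpha$.

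***Index Terms***— Compressive sensing, Dense error correction, Nonconvex optimization, Phase transition, Stochastic control

## 1. INTRODUCTION

In compressed sensing with corruptions, a $k$-sparse vector $x\in\mathbb R^n$ is observed through

$$y=Ax+f,\tag{1}$$

where $A$ is an $m\times n$ matrix and the nonzero entries of $f$ are gross errors at unknown positions. Filipović [1] suggested recovering $x$ by solving

$$\min_z\ \|z\|_p^p+\lambda\|y-Az\|_p^p,\qquad 0<p<1.\tag{2}$$

He proved a sufficient condition of restricted isometry type. He also ran experiments with $p=1/2$ and a Gaussian matrix, in which 30 to 90 percent of the measurements carried Gaussian errors. There (2) did better than its convex version $p=1$.

Restricted isometry cannot explain such experiments. It covers all error patterns at once, which is impossible when half of the measurements are corrupted. This leaves open how many measurements (2) needs, and how $\lambda$ and $p$ should be chosen.

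We answer these questions for global minimizers of (2) at high undersampling. Throughout, $A$ has i.i.d. $N(0,1)$ entries and rows $a_i$. The entries of $f$ are i.i.d. with a fixed law $\nu$ and are independent of $A$. The signal is deterministic, and limits are taken along any sequence with

$$N:=\log\frac nm\to\infty,\qquad \kappa:=\frac m{2N}\to\infty,\qquad \lambda=\frac{\mu\,\kappa^{1-p/2}}{m},\tag{3}$$

where $\mu>0$ is fixed. The unit $\kappa$ is the sparsity at which $\ell_1$ minimization breaks down without corruptions [2]. We prove three results.

* For every $\nu$, and every $\mu$ except at most one, (2) has a sharp phase transition at $k=\rho(\mu)\kappa$ for the least favorable signal amplitudes. We give a formula for $\rho(\mu)$ (Theorem 1). The best value of $\mu$ is found by maximizing it, and we write $\rho^*=\sup_\mu\rho(\mu)$.
* Without corruptions, $\rho^*$ is an elementary function of $p$. It is about $5.67$ at $p=1/2$ (Theorem 2).
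* Suppose that a fraction $\alpha$ of the measurements is clean and the other errors are Gaussian. As $\alpha\to0$ after the limit (3), $\rho^*$ decays with exponent $\max(2,3-2p)/(2-p)$, and we determine the leading term (Theorem 3). The exponent is smallest exactly at $p=1/2$, the value used in [1].

### 1.1. Previous work

For $p=1$, recovery from a constant or dominant fraction of errors was established in [3, 4, 5]. Convex geometry gives precise thresholds [2, 6, 7], but it does not apply to (2).

For $p<1$, restricted isometry gives sufficient conditions [1, 8, 9]. Wang, Xu and Tang [10, 11] found exact thresholds when the null space has vanishing relative dimension, and bounds otherwise. See also [12] for adversarial errors. In that limit all null vectors have nearly the same empirical distribution. In regime (3), the threshold is set by atypical directions, and the main task is to identify them. The predictions for global minimizers in [13, 14] use the replica method and concern uncorrupted measurements. We know of no earlier published exact threshold for (2) in regime (3), even with $f=0$.

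The work closest to Theorem 3 is that of Compton and Schramm [15], which builds on [16]. For regression in $d$ dimensions without sparsity, they give an efficient estimator that needs $d\alpha^{-4/3}$ measurements up to logarithms. They also give a statistical query lower bound, and show that convex M-estimators need order $d\alpha^{-2}$. Thus the exponent $4/3$ is due to them. Theorem 3 shows that the program (2) attains it, that only $p=1/2$ does, and with what constant.

Our proofs borrow from spin glass theory. Counting configurations level by level, and matching the count by a greedy construction, is familiar from continuous random energy models [17, 18]. Nested exponential averages and their control representation appear in [19, 20]. Incremental constructions appear in [21], and [22] uses stochastic control to describe the projections of Gaussian data that certain algorithms can find. Here the concavity of the $\ell_p$ penalty makes the counting bound and the greedy construction agree exactly.

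### 1.2. Organization of the paper

Section 2 defines the control problem and proves the phase transition. Section 3 evaluates the threshold, first without corruptions and then for highly corrupted measurements. Section 4 concludes.

## 2. PHASE TRANSITION

Let $F\sim\nu$, $G\sim N(0,1)$ and a standard Brownian motion $W$ be independent.

**Definition 1.** A *control* consists of a deterministic horizon $T\ge0$ and a bounded process $(b_t)_{t\le T}$ that is progressively measurable for the filtration $\sigma(F,G,W_u:u\le t)$. For $s>0$, set

$$Y_t=F+sG+W_t+\int_0^tb_u\,du,$$

$$\mathcal C(b)=\int_0^T(\mathbb E b_t^2)^{1-p/2}\,dt,\qquad \mathcal L(b)=\mathbb E\big(|Y_T|^p-|F|^p\big).$$

Define

$$V_\mu(s)=\inf_{T,b}\{\mathcal C(b)+\mu\mathcal L(b)\},\qquad R(\mu)=\inf_{s>0}\frac{V_\mu(s)}{s^p},\qquad \rho(\mu)=\max(R(\mu),0)^{\frac2{2-p}}.\tag{4}$$

One may think of $Y_t$ as a typical entry of the residual while wrong columns are added to the estimate. Then $\mathcal C$ is the $\ell_p$ price of those columns.

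Since $\big||Y_T|^p-|F|^p\big|\le|Y_T-F|^p$, no moments of $\nu$ are needed. Both $\mathcal C$ and $\mathcal L$ are continuous in $b\in L^2(dt\otimes d\mathbb P)$. Both are multiplied by $c^p$ under the scaling

$$(F,s,T,W_t,b_t)\mapsto(cF,\ cs,\ c^2T,\ cW_{t/c^2},\ c^{-1}b_{t/c^2}).\tag{5}$$

As an infimum of affine functions, $R$ is concave, and $R(0)=0$. So there is $\bar\mu\in[0,\infty]$ such that $R$ is finite and continuous on $(0,\bar\mu)$ and equals $-\infty$ on $(\bar\mu,\infty)$. We write "w.h.p." for "with probability tending to one".

**Theorem 1.** *Fix $p\in(0,1)$, a law $\nu$ and $\mu>0$. Assume (3), and let $k/\kappa\to r\in(0,\infty)$.*

*(a) If $r<\rho(\mu)$ and $\mu\ne\bar\mu$, then for every deterministic sequence of $k$-sparse signals, w.h.p. $x$ is the unique minimizer of (2).*

*(b) If $r>\rho(\mu)$, then there is $s>0$ such that a fixed signal with $k$ nonzero entries of modulus $s/\sqrt k$ is w.h.p. not a minimizer of (2).*

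Put

$$P(h)=\kappa^{p/2-1}\|h\|_p^p,\qquad L(h)=\frac1m\sum_{i=1}^m\big(|f_i+\langle a_i,h\rangle|^p-|f_i|^p\big).$$

After division by $\kappa^{1-p/2}$, the objective of (2) at $x-h$ minus its value at $x$ is

$$P(x-h)-P(x)+\mu L(h).\tag{6}$$

The theorem follows from two matching bounds. In both, $S$ is a deterministic set of $O(\kappa)$ indices.

**Lemma 1.** *Fix $\mu,\epsilon>0$. W.h.p., for every $h\neq0$ there is $s>0$ with $s\ge\|h_S\|_2$ and*

$$(1+\epsilon)P(h_{S^c})+\mu L(h)\ge V_\mu(s)-\epsilon s^p.$$

**Lemma 2.** *Fix $s>0$ and $v>V_\mu(s)$. Let $h^0$ be deterministic and supported in $S$, with $\|h^0\|_2=s$. W.h.p. there is $h'$ supported outside $S$ such that $P(h')+\mu L(h^0+h')<v$.*

*Proof of Theorem 1.* Let $S=\operatorname{supp}(x)$. For (a), apply Lemma 1 with $(1+\epsilon)\mu$ in place of $\mu$. Subadditivity gives $P(x-h)-P(x)\ge P(h_{S^c})-P(h_S)$. Hölder's inequality gives $P(h_S)\le(k/\kappa)^{1-p/2}s^p$. So (6) is at least

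$$\Big[\frac{R((1+\epsilon)\mu)-\epsilon}{1+\epsilon}-\Big(\frac k\kappa\Big)^{1-p/2}\Big]s^p.$$

By continuity of $R$ at $\mu$, this is positive for small $\epsilon$ and large $m$.

For (b), choose $s$ and $v$ with $V_\mu(s)<v<r^{1-p/2}s^p$. Then $P(x)\to r^{1-p/2}s^p$. Lemma 2 with $h^0=x$ makes (6) negative at $h=x+h'$. ∎

*Proof of Lemma 1.* Let $\phi(z)=\mu(z^2+\epsilon_0^2)^{p/2}$, where $\mu\epsilon_0^p=\epsilon/8$. Set

$$D=\|\phi'\|_\infty,\qquad \eta=\frac{\epsilon^2}{512D^2},\qquad n_0=\lceil\eta\kappa\rceil.$$

A small constant $\zeta$, with $1/\zeta$ an integer, is fixed last. The letter $C$ denotes constants that do not depend on $\zeta$, $h$ or $m$. The $O(\cdot)$ and $o(\cdot)$ terms may depend on $\zeta$, but are uniform in $h$.

*Step 1: discretization.* Let $H$ consist of $S$ and the positions of the $n_0$ entries of $h$ outside $S$ that are largest in modulus. Put

$$c=\max\big(\|h_H\|_2,\ P(h_{S^c})^{1/p}\big),\qquad u=h/c.$$

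Outside $H$, the entries of $\sqrt\kappa u$ have modulus at most $\eta^{-1/p}$. We round the entries of $\sqrt\kappa u$ as follows. On $H$, round away from zero to $\zeta\mathbb Z$. Outside $H$, replace moduli below $\zeta$ by zero, and round the other moduli down to integer powers of $1-\zeta$.

This turns $u$ into a sum $\tilde u=u^0+u^1+\dots+u^J$ of vectors with disjoint supports. Here $u^0$ is supported in $H$, and $u^j$ has $n_j\ge1$ entries equal to $\pm w_j/\sqrt\kappa$, where $w_1>\dots>w_J$ and $J=O(1)$. We allow $J=0$, in which case $w_1=0$. The entries of $\sqrt\kappa u$ on $H\setminus S$ have modulus at least $w_1$, so

$$n_0w_1^p+\sum_{j\ge1}n_jw_j^p\le\kappa P(u_{S^c})\le\kappa.\tag{7}$$

Call $(w_j,n_j)_{1\le j\le J}$ the *type* of $h$. There are $\kappa^{O(1)}$ types, and $n_j=O(\kappa)$. The number $\tilde s=\|u^0\|_2$ satisfies $0<\|u_H\|_2\le\tilde s\le2$.

For $e\in\{1,2\}$, the three kinds of rounding give

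$$\kappa^{e/2-1}\|u-\tilde u\|_e^e\le\zeta^e|H|/\kappa+\zeta^{e-p}+\zeta^e\eta^{-(e-p)/p}.$$

With $\|v\|_*=\|v\|_2+\|v\|_1/\sqrt\kappa$, we thus have $\|u-\tilde u\|_*\le C\zeta^{1-p}$. Similarly, $\|\tilde u\|_*\le C$.

Since $\log(n/\kappa)\sim N$ and $\kappa=o(m)$,

$$\log\binom nj\le Nj+o(m)\quad\text{for }j=O(\kappa).\tag{8}$$

By (8) and Gaussian concentration, w.h.p. every submatrix of $A$ with $\lceil\kappa\rceil$ columns has norm at most $3\sqrt m$. Splitting a vector into blocks of decreasing entries then gives $\|Av\|_2\le3\sqrt m\|v\|_*$ for all $v$.

Let $Q$ map a real number to a nearest point of $\zeta\mathbb Z\cap[-1/\zeta,1/\zeta]$, and put $\xi_i=Q(f_i/c)$. Each $\xi_i$ is monotone in $c$. Hence, given $f$, the vector $\xi$ takes only $O(m)$ values. For all real $w,z$,

$$\Big|\mu\big(|w+z|^p-|w|^p\big)-\big(\phi(Q(w)+z)-\phi(Q(w))\big)\Big|\le\frac\epsilon8+C\zeta^{1-p}(1+|z|).\tag{9}$$

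Indeed, smoothing costs at most $\epsilon/8$. For $|w|\le1/\zeta$, use that $\phi$ is Lipschitz. For larger $|w|$, use $|\phi(w+z)-\phi(w)|\le\mu|z||w|^{p-1}$ at both $w$ and $Q(w)$. Altogether,

$$\mu c^{-p}L(h)\ge\frac1m\sum_i\big[\phi(\xi_i+\langle a_i,\tilde u\rangle)-\phi(\xi_i)\big]-\frac\epsilon8-C\zeta^{1-p}.\tag{10}$$

*Step 2: a union bound at each level.* For a given type, put

$$v_j=\|u^j\|_2^2=n_jw_j^2/\kappa,\qquad \tau_j=(2-p)w_j^p.$$

Define $U_J=\phi$ and

$$U_{j-1}(z)=-\tau_j\log\mathbb E\exp\big(-U_j(z+\sqrt{v_j}\,G)/\tau_j\big).$$

Every $U_j$ is $D$-Lipschitz. Let

$$\mathcal E_j=\sum_iU_j\big(\xi_i+\langle a_i,u^0+\dots+u^j\rangle\big),\qquad M_j=\sum_{l=1}^j\frac{\mathcal E_{l-1}-\mathcal E_l}{\tau_l}.$$

Condition on $f$, and fix the type and $(\xi,u^0,\dots,u^j)$. These data determine $M_j$ as a function of $A$. The vectors $Au^l$ are independent because the supports are disjoint. The recursion therefore gives $\mathbb Ee^{M_j}=1$.

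For a given type, (8) bounds the number of possible data by $\exp(N(n_0+\dots+n_j)+o(m))$. The signs, and the lattice points available for $u^0$ once $H$ is chosen, contribute only $e^{O(\kappa)}$. By Markov's inequality and a union bound, w.h.p.

$$M_j\le N(n_0+\dots+n_j)+o(m)$$

for all $h$ and $j$ at once. The $\tau_j$ decrease. Put $\tau_{J+1}=0$, sum by parts, and use (7) and $m=2N\kappa$. This gives

$$\frac{\mathcal E_0-\mathcal E_J}m=\frac1m\sum_{j=1}^J(\tau_j-\tau_{j+1})M_j\le\Big(1-\frac p2\Big)P(u_{S^c})+o(1).\tag{11}$$

*Step 3: the initial level.* For fixed data, $\mathcal E_0$ is a $2D\sqrt m$-Lipschitz function of a standard Gaussian vector. It falls $\epsilon m/8$ below its mean with probability at most $e^{-\eta m}$. There are only $e^{\eta m/2+o(m)}$ choices of type, $\xi$ and $u^0$, so w.h.p. this never happens.

The functions $w\mapsto\mathbb EU_0(w+\tilde sG)-\phi(w)$ are uniformly bounded, because $J$, $v_j$ and $1/\tau_j$ are $O(1)$. By the Glivenko–Cantelli theorem, the empirical law of the $\xi_i$ converges to the law of $Q(F/c)$, uniformly in $c$. Hence w.h.p., for all $h$,

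$$\frac1m\Big(\mathcal E_0-\sum_i\phi(\xi_i)\Big)\ge\mathbb E\big[U_0(Q(F/c)+\tilde sG)-\phi(Q(F/c))\big]-\frac\epsilon8-o(1).\tag{12}$$

The expectation on the right is over $F$ and $G$ only.

*Step 4: a control.* Put $t_j=v_1+\dots+v_j$ and $T=t_J$. On $[t_{j-1},t_j]$, let

$$U(t,z)=-\tau_j\log\mathbb E\exp\big(-U_j(z+\sqrt{t_j-t}\,G)/\tau_j\big).$$

Then $|\partial_zU|\le D$, the higher derivatives in $z$ are bounded, and

$$\partial_tU+\tfrac12\partial_z^2U=\frac{(\partial_zU)^2}{2\tau_j}.$$

Start at $Z_0=Q(F/c)+\tilde sG$, and solve $dZ_t=b_t\,dt+dW_t$ with $b_t=-\partial_zU(t,Z_t)/\tau_j$ on the $j$th interval. This $b$ is a control, and Itô's formula gives

$$\mathbb EU_0(Z_0)=\mathbb E\phi(Z_T)+\sum_j\frac{\tau_j}2\int_{t_{j-1}}^{t_j}\mathbb Eb_t^2\,dt.$$

The concave function $a^{1-p/2}$ lies below its tangent at $a=w_j^{-2}$. That is,

$$a^{1-p/2}\le\frac{\tau_j}2a+\frac p2w_j^{p-2}.$$

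Taking $a=\mathbb Eb_t^2$ and using (7), we obtain

$$\mathbb EU_0(Z_0)\ge\mathbb E\phi(Z_T)+\mathcal C(b)-\frac p2P(u_{S^c}).\tag{13}$$

Let $X=Z_T-Q(F/c)=\tilde sG+W_T+\int_0^Tb_t\,dt$. By (7) and $w_j\le\eta^{-1/p}$,

$$\mathbb E|X|\le2+\sqrt T+D\sum_jv_j/\tau_j\le C.$$

Combine (10)–(13), and apply (9) once more with $w=F/c$ and $z=X$. For small $\zeta$ and large $m$,

$$P(u_{S^c})+\mu c^{-p}L(h)\ge\mathcal C(b)+\mu\,\mathbb E\big(|F/c+X|^p-|F/c|^p\big)-\epsilon.$$

By (5), the right side is at least $c^{-p}V_\mu(s)-\epsilon$, where $s=c\tilde s\ge\|h_H\|_2$. Multiplying by $c^p$ and using $c^p\le s^p+P(h_{S^c})$ finishes the proof. ∎

*Proof of Lemma 2.* Choose a control with $\mathcal C(b)+\mu\mathcal L(b)<v$. By approximation in $L^2(dt\otimes d\mathbb P)$, we may assume that it is constant on each of $J$ intervals of length $\Delta$. We may also assume that its $j$th value is a bounded function $\beta_j$ of $F$, $G$ and the first $j-1$ standardized grid increments of $W$, and that $e_j:=\mathbb E\beta_j^2>0$.

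Split the columns outside $S$ into $J$ groups of at least $n/(2J)$ columns each. Put $G_i=\langle a_i,h^0\rangle/s$. We construct vectors $h^j$ supported in group $j$, together with independent standard Gaussian vectors $Z^j\in\mathbb R^m$ that are independent of $f$ and $(G_i)$.

At step $j$, let $B_i=\beta_j(f_i,G_i,Z^1_i,\dots,Z^{j-1}_i)$ and $\theta=B/\|B\|_2$. The vector $B$ is independent of group $j$, and $\|B\|_2^2/m\to e_j$ in probability. Select the $n_j=\lceil\kappa\Delta e_j\rceil$ columns of group $j$ that have the largest inner products with $\theta$. Let $h^j$ equal $\sqrt{\Delta/n_j}$ on these columns and zero elsewhere. Then

$$P(h^j)\to\Delta e_j^{1-p/2}.$$

The selected inner products are the largest $n_j$ among order $n$ independent standard normals. Their average is $(1+o_{\mathbb P}(1))\sqrt{2N}$. The lower bound follows by counting exceedances, and the upper bound from (8) and a union bound over subsets.

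The components of the columns orthogonal to $\theta$ play no part in the selection. Let $Z^j$ be the sum of these components over the selected columns, divided by $\sqrt{n_j}$, plus an independent $N(0,1)$ multiple of $\theta$. Given the past, $Z^j$ is standard Gaussian. Since $2Nn_j\sim m\Delta e_j$,

$$\big\|Ah^j-\sqrt\Delta\,Z^j-\Delta B\big\|_2=o_{\mathbb P}(\sqrt m).$$

Let $h'=\sum_jh^j$. Then $P(h')\to\mathcal C(b)$. Up to an error of norm $o_{\mathbb P}(\sqrt m)$, the pairs $(f_i,\ f_i+\langle a_i,h^0+h'\rangle)$ are i.i.d. copies of $(F,Y_T)$. Subadditivity and the law of large numbers give $L(h^0+h')\to\mathcal L(b)$ in probability. ∎

The lemmas also give a criterion for individual signals with $O(\kappa)$ nonzero entries. Let

$$\Gamma_x(s)=\max_{\|h\|_2\le s}\big(P(x)-P(x-h)\big).$$

By Lemma 1, recovery holds w.h.p. if, for some fixed $\epsilon>0$, we have $(1+\epsilon)\Gamma_x(s)+\epsilon s^p<V_{(1+\epsilon)\mu}(s)$ for all $s>0$. By Lemma 2, it fails w.h.p. if $\liminf\Gamma_x(s)>V_\mu(s)$ for one $s$. For the latter, add one entry to the maximizing $h$ to make its norm exactly $s$. This changes $P$ by $o(1)$.

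## 3. EXPLICIT THRESHOLDS

### 3.1. No corruptions

**Theorem 2.** *If $\nu=\delta_0$, then*

$$\rho^*=R_0^{2/(2-p)},\qquad R_0=\frac{(2-p)^{2-p}}{p\,(2-2p)^{1-p}}.$$

*Proof.* By (5) we may take $s=1$. Elementary calculus gives

$$R_0=\frac2p\min_{z>1/2}\frac{z^{2-p}}{2z-1},\tag{14}$$

with minimizer $z_0=(2-p)/(2-2p)$.

For the upper bound, let $v(t)=1-(2z_0-1)t$ and $b_t=-z_0Y_t/v(t)$, and stop just before $v$ vanishes. Then $\mathbb EY_t^2=v(t)$ and $\mathcal C(b)\le R_0$, while $\mathcal L(b)$ is arbitrarily small. Truncating $b$ shows that $R(\mu)\le R_0$.

For the lower bound, take $M>2$ and $w(z)=M^2(1-e^{-z^2/M^2})$. This function satisfies

$$|w'|\le2\sqrt w,\qquad \tfrac12w''\ge1-3w/M^2,\qquad w(z)\le M^{2-p}|z|^p.$$

For any control, put $v(t)=\mathbb Ew(Y_t)$, $\beta_t^2=\mathbb Eb_t^2$ and $a=1-3/M^2$. Wherever $v\le1$, Itô's formula gives $v'\ge a-2\beta_t\sqrt v$. By (14), this implies $-(v^{p/2})'\le a^{p-1}\beta_t^{2-p}/R_0$. Since $v(0)\le1$, integrating the derivative of $\min(v,1)^{p/2}$ gives

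$$\mathcal C(b)\ge a^{1-p}R_0\big(v(0)^{p/2}-v(T)^{p/2}\big).$$

Either $\mu\mathcal L(b)\ge R_0$, or $v(T)\le M^{2-p}R_0/\mu$. Letting $\mu\to\infty$ and then $M\to\infty$ shows that $R(\mu)\to R_0$. ∎

As $p\to1$, this threshold tends to the value $1$ from [2]. As $p\to0$, it corresponds to $m\sim pk\log(n/m)$, the dependence on $p$ found in [8].

### 3.2. Highly corrupted measurements

Let $\omega=\mathbb E|G|^p$.

**Theorem 3.** *Fix $p\in(0,1)$, and let $\nu=\alpha\delta_0+(1-\alpha)N(0,1)$. There is $K_p\in(0,\infty)$ such that, as $\alpha\to0$,*

$$\rho^*\sim\begin{cases}K_p\,\alpha^{(3-2p)/(2-p)},&p<1/2,\\[2pt] K_{1/2}\,\alpha^{4/3}/\log(1/\alpha),&p=1/2,\\[2pt] K_p\,\alpha^{2/(2-p)},&p>1/2.\end{cases}$$

*Moreover, $K_{1/2}=27\,\Gamma(3/4)^2/(2^{5/3}\sqrt\pi)\approx7.205$.*

The other constants are given by (20) and (21) below. By (5), the variance of the errors does not matter.

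We first solve the control problem approximately for small $\mu$ and arbitrary $\nu$. Write $\|\cdot\|$ for the norm of $L^2(\mathbb P)$, and put

$$q=\frac{2-p}{1-p},\qquad c_p=(1-p)(2-p)^{-q},\qquad g_u(z)=\frac d{dz}\mathbb E|z+\sqrt uG|^p.$$

We have $g_u(z)=u^{(p-1)/2}g_1(z/\sqrt u)$. The function $g_1$ is odd, bounded and Lipschitz, and $g_1(z)\sim pz^{p-1}$ as $z\to\infty$. From now on, $t$ denotes $\sqrt{s^2+T}$. Define

$$\ell(t)=\mathbb E\big(|F+tG|^p-|F|^p\big),\qquad \sigma(u)=\big\|g_u(F+\sqrt{t^2-u}\,G)\big\|,$$

$$\Theta(a)=\inf_{s>0,\,T\ge0}s^{-p}\Big[\ell(t)-a\int_0^T\sigma(u)^q\,du\Big].$$

**Lemma 3.** *There is $C=C(p)$ such that, for every $\nu$ and $0<\mu<1/C$,*

$$\mu\,\Theta\Big(c_p\big(\tfrac\mu{1-C\mu}\big)^{q-1}\Big)\le R(\mu)\le\mu\,\Theta\Big(c_p\big(\tfrac\mu{1+C\mu}\big)^{q-1}\Big).$$

*Proof.* Consider a control and a bounded function $\beta(u)\ge\|b_{T-u}\|$, extended by zero for $u>T$. Apply Itô's formula to the backward heat flow of $|z|^p$. This gives

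$$\mathcal L(b)=\ell(t)+\int_0^T\mathbb E\big[b_{T-u}\,g_u(Y_{T-u})\big]\,du.\tag{15}$$

We compare $\hat\sigma(u)=\|g_u(Y_{T-u})\|$ with $\sigma(u)$. Fix $u$. For $u\le v\le T$, put

$$H_v(z)=\mathbb Eg_u(z+\sqrt{v-u}\,G)^2,\qquad \chi(v)=\mathbb EH_v(Y_{T-v}).$$

Then $\chi(u)=\hat\sigma(u)^2$ and $\chi(T)=\sigma(u)^2$. Gaussian integration by parts and the Cauchy–Schwarz inequality give $|H_v'|\le\|g_u\|_\infty\sqrt{H_v/(v-u)}$. So, by Itô's formula,

$$|\chi'(v)|\le\beta(v)\|g_u\|_\infty\sqrt{\chi(v)/(v-u)}.$$

Put $B(u)=\int_1^\infty\beta(uz)(z-1)^{-1/2}\,dz$. Integrating the last bound, and using $\sigma,\hat\sigma\le\|g_u\|_\infty$, we get

$$|\hat\sigma(u)-\sigma(u)|\le\|g_u\|_\infty\min\big(1,\sqrt u\,B(u)\big)\le CB(u)^{1-p}.$$

By Minkowski's inequality,

$$\|B\|_{L^{2-p}}\le\|\beta\|_{L^{2-p}}\int_1^\infty z^{-1/(2-p)}(z-1)^{-1/2}\,dz,$$

and this integral converges because $p>0$. Hölder's inequality now yields

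$$\int_0^T\beta\,|\hat\sigma-\sigma|\le C\int_0^T\beta^{2-p}.\tag{16}$$

Take $\beta(u)=\|b_{T-u}\|$. By (15) and (16),

$$\mathcal C(b)+\mu\mathcal L(b)\ge\mu\ell(t)+\int_0^T\big[(1-C\mu)\beta^{2-p}-\mu\sigma\beta\big].$$

Since $\min_{\beta\ge0}(\beta^{2-p}-a\beta)=-c_pa^q$, this proves the lower bound.

Conversely, take any bounded measurable $\beta\ge0$ that vanishes near $u=0$. Use the feedback

$$b_{T-u}=-\beta(u)\,\frac{g_u(Y_{T-u})}{\max(\hat\sigma(u),\sigma(u))}.$$

The function $\sigma$ is continuous and positive on $(0,T]$. Hence the right side is bounded, and is Lipschitz in $Y_{T-u}$ for the $L^2$ distance. Picard iteration therefore defines a control. It satisfies $\|b_{T-u}\|\le\beta(u)$, and the integrand in (15) is at most $-\beta\sigma+2\beta|\hat\sigma-\sigma|$. By (16),

$$\mathcal C(b)+\mu\mathcal L(b)\le\mu\ell(t)+\int_0^T\big[(1+2C\mu)\beta^{2-p}-\mu\sigma\beta\big].$$

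Optimizing over $\beta$ and enlarging $C$ proves the upper bound. ∎

*Proof of Theorem 3.* For $0<u,v\le1$, let

$$\Sigma(u)=\|g_u(\sqrt{1-u}\,G)\|,\qquad I(v)=\int_0^v\Sigma(u)^q\,du.$$

For $p>1/2$, the bound $|g_u(z)|\le C(|z|+\sqrt u)^{p-1}$ shows that $\Sigma$ is bounded. Otherwise, the scaling and the tail of $g_1$ give, as $u\to0$,

$$\Sigma(u)^2\sim\frac{\log(1/u)}{4\sqrt{2\pi}}\quad(p=\tfrac12),\qquad \Sigma(u)^2\sim\frac{u^{p-1/2}}{\sqrt{2\pi}}\int_{\mathbb R}g_1^2\quad(p<\tfrac12).$$

In the last case, $I(v)\sim I_0v^\gamma$, where

$$\gamma=1-\frac{q(1-2p)}4\in\Big(\frac p2,1\Big),\qquad I_0=\frac1\gamma\Big(\frac1{\sqrt{2\pi}}\int_{\mathbb R}g_1^2\Big)^{q/2}.$$

In particular, $I(1)<\infty$ for every $p$. For our law $\nu$,

$$\ell(t)=\omega\big[\alpha t^p+(1-\alpha)\big((1+t^2)^{p/2}-1\big)\big],$$

$$\sigma(u)^2=\alpha t^{2p-2}\,\Sigma\Big(\frac u{t^2}\Big)^2+(1-\alpha)(1+t^2)^{p-1}\,\Sigma\Big(\frac u{1+t^2}\Big)^2.$$

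Set $\Psi=(1+t^2)^{p/2}I\big(T/(1+t^2)\big)$. Raised to the power $q/2$, the two terms of $\sigma^2$ integrate to $\alpha^{q/2}t^pI(T/t^2)$ and $(1-\alpha)^{q/2}\Psi$. Now $q>2$, and $(a+b)^{q/2}\le C_\epsilon a^{q/2}+(1+\epsilon)b^{q/2}$ for $a,b\geq0$. Hence, uniformly in $s$ and $T$ as $\alpha\to0$,

$$\int_0^T\sigma^q=(1+o(1))\Psi+o(\alpha t^p).\tag{17}$$

Define

$$\theta_\alpha(a)=\inf_{s,T}\frac{\alpha t^p+(1+t^2)^{p/2}-1-a\Psi}{\alpha s^p}.\tag{18}$$

This function is nonincreasing. It is at most $1$, as one sees from $T=0$ and $s\to0$. By (17), for $a\le1$, $\Theta(a)$ lies between two expressions of the form $(1+o(1))\,\omega\alpha\,\theta_\alpha\big((1+o(1))a/\omega\big)$.

Suppose that $\theta_\alpha$ is nonpositive at some point that tends to zero with $\alpha$. By Lemma 3 and concavity, $R(\mu)$ can then be positive only for $\mu=o(1)$. Using $q-1=1/(1-p)$, Lemma 3 gives

$$\sup_\mu R(\mu)\sim\alpha\,\omega^{2-p}c_p^{p-1}\sup_{a>0}a^{1-p}\theta_\alpha(a).\tag{19}$$

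If $a=o(1)$, the quotient in (18) is eventually at least $1$ for all $t\ge\epsilon$, for any fixed $\epsilon>0$. So only small $t$ matter in evaluating (19).

*The case $p<1/2$.* Let

$$\theta_0(a)=\inf_{s,T}s^{-p}\Big(t^p+\frac p2t^2-aT^\gamma\Big).$$

Because $p/2<\gamma<1$, we have $\theta_0(a)\ge1/2$ for small $a$ and $\theta_0(a)=-\infty$ for large $a$. Also $\theta_0\le1$.

For small $t$, the last two parts of the numerator in (18) equal $\frac p2t^2$ and $aI_0T^\gamma$, up to factors arbitrarily close to $1$. Rescale $s$ and $\sqrt T$ by approximately $\alpha^{1/(2-p)}$, choosing the factor so that the quadratic term has coefficient exactly $p/2$. Put $w=(1-2p)/(2-2p)$. For every $\epsilon>0$, bounded $a$ and small $\alpha$, we obtain

$$\theta_0((1+\epsilon)a)\le\theta_\alpha(a\alpha^w/I_0)\le\theta_0((1-\epsilon)a).$$

So (19) applies, and

$$\sup_\mu R(\mu)\sim\alpha^{3/2-p}\,\omega^{2-p}(c_pI_0)^{p-1}\sup_{a>0}a^{1-p}\theta_0(a).\tag{20}$$

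The last supremum is positive and finite.

*The case $p=1/2$.* Here $q=3$, $c_p=4/27$ and $I(v)\sim v\big(\log(1/v)/(4\sqrt{2\pi})\big)^{3/2}$. Put

$$a_\alpha=\frac14\Big(\frac{3\sqrt{2\pi}}{\log(1/\alpha)}\Big)^{3/2}.$$

First let $a=(1+\epsilon)a_\alpha$. Take $T=M\alpha^{4/3}$ and $s\to0$. The numerator in (18) tends to $\alpha^{4/3}(M^{1/4}-\epsilon M/4+o(1))$, which is negative for large $M$. Thus $\theta_\alpha(a)=-\infty$.

Next let $a=(1-\epsilon)a_\alpha$, and put $t_0=\alpha^{2/3}/\log(1/\alpha)$. Use $T\le t^2$. For $t\ge t_0$, we have $\log(1/t^2)\le(\frac43+o(1))\log(1/\alpha)$, and so $a\Psi\le(1+t^2)^{1/4}-1$. For $t\le t_0$,

$$a\Psi\le Ct^{1/2}\Big(\frac{t\log(1/t)}{\log(1/\alpha)}\Big)^{3/2}=o(\alpha t^{1/2}).$$

Hence $\theta_\alpha(a)\to1$. By (19),

$$\sup_\mu R(\mu)\sim\alpha\,\omega^{3/2}(27a_\alpha/4)^{1/2}.$$

Raising this to the power $4/3$ and using $\omega^2=\sqrt2\,\Gamma(3/4)^2/\pi$ gives the stated constant.

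*The case $p>1/2$.* Write $R'$ and $R''$ for the function $R$ of the laws $N(0,1)$ and $\delta_0$. Let

$$\mu_0=\sup\{\mu:R'(\mu)\ge0\}.$$

Since $I(v)\le Cv$, we have $\Psi\le C((1+t^2)^{p/2}-1)$, and Lemma 3 gives $\mu_0>0$. The constant control $b=-F\mathbf 1_{\{|F|\le1\}}/T$ has $\mathcal L(b)<0$ for small $s$ and $T$, so $\mu_0<\infty$. Lemma 3 and $I(1)<\infty$ also give $R''(\mu)\sim\omega\mu$ as $\mu\to0$. We claim that

$$\sup_\mu R(\mu)\sim\mu_0\,\omega\,\alpha.\tag{21}$$

Fix $\mu>\mu_0$. Take $s$ and a control with negative objective for $N(0,1)$, and apply it only on $\{F\ne0\}$. For small $\alpha$ its objective is still negative. By concavity, $R$ is then negative on $[\mu,\infty)$. Taking $T=0$ and $s\to0$ shows that $R(\mu)\le\mu\omega\alpha$ for every $\mu$. This proves the upper bound in (21).

Now fix $\epsilon\in(0,1)$ and $\mu<(1-\epsilon)\mu_0$. Conditioning a control $b$ on $F\neq0$ and on $F=0$ gives controls $b'$ and $b''$ for the two laws. They satisfy

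$$\mathcal C(b)\ge(1-\epsilon)(1-\alpha)\,\mathcal C(b')+\epsilon\alpha^{1-p/2}\,\mathcal C(b''),$$

$$\mathcal L(b)=(1-\alpha)\mathcal L(b')+\alpha\mathcal L(b'').$$

By the choice of $\mu$, the terms in $b'$ contribute a nonnegative amount to $\mathcal C(b)+\mu\mathcal L(b)$. Therefore

$$R(\mu)\ge\epsilon\alpha^{1-p/2}R''(\mu\alpha^{p/2}/\epsilon)\sim\mu\omega\alpha.$$

This proves (21). Raising (20) and (21) to the power $2/(2-p)$ completes the proof. ∎

Both exponents in Theorem 3 exceed $4/3$ when $p\ne1/2$. A smaller $p$ rewards exact agreement with the clean measurements more strongly. Below $1/2$, however, the derivative of $|z|^p$ is not locally square integrable, and wrong columns gain too much by fitting errors that happen to be small.

The law of the errors also matters. If the nonzero errors are $\pm1$, then $\mathbb E|1+sG|^p<1$ for small $s$. For small $\alpha$, the control with $T=0$ already has $\mathcal L<0$, and so $\rho^*=0$.

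## 4. CONCLUSIONS

For Gaussian matrices at high undersampling and independent i.i.d. corruptions, the phase transition of the program (2) is given by the control problem (4). When almost all measurements carry Gaussian errors, the formula shows that $p=1/2$ is the best fixed exponent in $(0,1)$. With the best $\mu$, the required number of measurements is then about

$$0.278\,\alpha^{-4/3}\log(1/\alpha)\,k\log(n/m).$$

These results concern global minimizers. They do not show that a local method, such as the reweighted least squares used in [1], reaches the same threshold. The regime of proportional $m$ and $n$ is also not covered. There the values of the coefficients carry entropy comparable to that of their positions, so the counting in Lemma 1 is no longer sharp.
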